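# The Optimal Error of Differentially Private Histograms in Two or More Dimensions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Qardaji, Yang and Li studied how branching factors, constrained inference and budget allocation affect the mean squared error (MSE) of a private histogram over all range queries. They found that hierarchies lose most of their benefit beyond one dimension. We determine how far any method can improve on their multi-dimensional results, including the leading constant. Fix $d\ge2$, let the side length $n$ of the histogram tend to infinity, and let $\epsilon=o(\ln n)$. We prove that the smallest MSE of an $\epsilon$-differentially private mechanism, in the worst case over datasets of any size, is
$$(1+o(1))\,\kappa_d\,(2/\pi^2)^d\,(\ln n)^{2d+1}\cdot 2/\epsilon^2 .$$
The constant $\kappa_d$ is explicit; for example, $\kappa_2=(2-\sqrt2)^2(6+2\sqrt2)^3/125$. The lower bound covers all mechanisms, including biased and data-dependent ones. The upper bound uses a hierarchy of frequency bands with unequal noise.

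## 1. INTRODUCTION

A private histogram should answer range queries accurately. The flat method adds Laplace noise of variance $\mathsf V_{\mathsf u}=2/\epsilon^2$ to each of the $N=n^d$ bins, and its MSE is linear in $N$. Hierarchical methods [12] also measure larger regions. Qardaji, Yang and Li [17] calculated the MSE of these methods over uniformly random range queries, with attention to constant factors. In one dimension, they recommended constrained inference, a branching factor between 8 and 16, and equal budgets. For $d\ge2$, the MSE they obtained for hierarchies is $N^{(d-1)/d}\mathsf V_{\mathsf u}$ up to logarithmic factors.

Their analysis optimizes parameters within one family of methods. We ask for the optimum of the same quantity over all methods. Products of one-dimensional methods achieve $O(\log^{3d}n)\mathsf V_{\mathsf u}$ [18], and a recent smoothing lemma of Zou [19] readily gives $O(\log^{2d+1}n)\mathsf V_{\mathsf u}$. Harrison and Leeman [11] recently determined the optimal order for one-dimensional prefix sums. To our knowledge, the optimal leading constant under pure differential privacy was not known for any $d\ge2$.

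We make the following contributions. First, we give a method with leading constant arbitrarily close to $\kappa_d(2/\pi^2)^d$. It combines Gaussian noise with the rare input perturbations of [19]. The new feature is that a perturbation affects only the frequencies above a random cutoff. This lowers the factor $d$, which one gets by applying [19] directly, to $\kappa_d\in(d/2,d)$.

Second, we prove that for every fixed $d\ge2$, no mechanism has a smaller leading constant. This is the main part of the paper. From the noise of an arbitrary mechanism we build a martingale that exposes rare outputs with large privacy loss.

The results are asymptotic in $n$, assume $\epsilon=o(\ln n)$, and concern the worst case over datasets of unbounded size. We make no claim about which method is best at the histogram sizes tested in [17].

Section 2 states the problem and the theorem. Sections 3 and 4 prove the upper and lower bounds. Section 5 examines the dependence on dimension, Section 6 discusses related work, and Section 7 concludes.

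## 2. PROBLEM DEFINITION

### 2.1 Differential Privacy

A dataset is a histogram $x\in\mathbb Z_{\ge0}^N$ with bins $u\in[n]^d$. Two datasets are neighbors if they differ by one in a single bin.

**Definition 1 ([8]).** *A mechanism $\mathcal M$ satisfies $\epsilon$-differential privacy ($\epsilon$-DP) if $\Pr[\mathcal M(x)\in E]\le e^\epsilon\Pr[\mathcal M(x')\in E]$ for all neighbors $x,x'$ and all measurable $E$.*

### 2.2 The Problem and the Main Result

A range query asks for the total count in a product of $d$ nonempty intervals of $[n]$. Let $\mathsf V_{\mathsf{Avg}}[\mathcal M]$ be the expected squared error on a uniformly random range query, with the supremum taken over all datasets. For the methods analyzed in [17], this is the MSE used there. Let $\mathsf{OPT}_d(n)$ be its infimum over all $\epsilon$-DP mechanisms.

Projecting a vector of answers orthogonally onto the subspace of consistent answers cannot increase its error. We therefore assume that $\mathcal M(x)\in\mathbb R^N$ is a histogram.

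Let $S$ be the sum of $d\ge2$ independent uniform variables on $[0,1]$, and let $p$ be its density. The function $p$ is continuous, piecewise polynomial, at most 1, symmetric about $d/2$, and strictly increasing on $[0,d/2]$, with $p(0)=0$.

**Fact 1.** *The equation $\Pr[S\ge\tau]=(d-\tau)p(\tau)$ has a unique solution $\tau_0$ in $(0,d)$. It satisfies $\tau_0<d/2$, and*
$$\Pr[S\ge\tau]\le p(\tau_0)(d-\tau)\qquad(0\le\tau\le d).\tag{1}$$

*Proof.* Let $D(\tau)=\Pr[S\ge\tau]-(d-\tau)p(\tau)$. Then $D(0)=1$, $D(d)=0$ and $D'=-(d-\tau)p'$. So $D$ strictly decreases up to $d/2$ and then strictly increases to 0. It has one zero $\tau_0$ in $(0,d)$, and $\tau_0<d/2$. The derivative of $\Pr[S\ge\tau]/(d-\tau)$ is $D(\tau)/(d-\tau)^2$, so this ratio is largest at $\tau_0$. □

Define $\bar p(\tau)=p(\min\{\tau,\tau_0\})$, which is nondecreasing, and
$$I=\int_0^d\bar p(\tau)^{2/3}d\tau=\int_0^d p(\tau)\,\bar p(\tau)^{-1/3}d\tau,\qquad \kappa_d=I^3.\tag{2}$$
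The integrals agree by the definition of $\tau_0$. The second shows that $I\ge1$.

**Theorem 2.** *Fix $d\ge2$. As $n\to\infty$ with $0<\epsilon=o(\ln n)$,*
$$\mathsf{OPT}_d(n)=(1+o(1))\,\kappa_d\left(\frac{2}{\pi^2}\right)^{d}(\ln n)^{2d+1}\,\mathsf V_{\mathsf u}.$$

Throughout, $L=\ln n$ and $m=n+1$. We write $\|\cdot\|$ for the Euclidean norm, $|s|$ for the sum of the coordinates of a nonnegative vector $s$, and $q_\pm=\max\{\pm q,0\}$. Constants $C$ and those in $O(\cdot)$ may depend on $d$ and on a fixed auxiliary parameter, called $h$ in Section 3 and $\delta$ in Section 4. All estimates are uniform over bins and mechanisms.

### 2.3 Sine Coordinates

For $k,u\in[n]$, let
$$w_k=\frac{\pi}{2m\sin(\pi k/2m)},\qquad a_u(k)=\sqrt{2w_k}\,\sin\frac{\pi ku}{m}.$$
The $w_k$ are decreasing, and satisfy $w_k\le\pi/(2k)$ and $w_k=1/k+O(k/m^2)$.

For $k,u\in[n]^d$, put $w_k=\prod_iw_{k_i}$ and $a_u(k)=\prod_ia_{u_i}(k_i)$. We call $k$ a *frequency*. Orthogonality of the sines gives
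$$m^{-d}\sum_u a_u(k)a_u(k')=w_k\,\mathbf 1[k=k'].\tag{3}$$
In particular, the map $Ax=\sum_ux_ua_u$ is invertible.

**Fact 3.** *For $z\in\mathbb R^N$, the average squared range sum of $z$ is $c_n\sum_kw_k(Az)_k^2$, where $c_n=(2m/(\pi^2n))^d$.*

*Proof.* In one dimension, a random range contains bins $u\le v$ with probability $\frac2n\cdot\frac{u(m-v)}m$. This matrix is $2/n$ times the inverse of the tridiagonal matrix with entries $-1,2,-1$. Its unit eigenvectors are $\sqrt{2/m}\sin(\pi ku/m)$, with eigenvalues $2m^2w_k^2/(\pi^2n)$. The coefficient of $z$ on the $k$th eigenvector is $(Az)_k/\sqrt{mw_k}$. This proves the case $d=1$, and tensor products give the rest. □

Since $c_n\to(2/\pi^2)^d$, Theorem 2 says that the optimal $w$-weighted squared error in estimating $Ax$ is $(2I^3+o(1))L^{2d+1}/\epsilon^2$.

We need two one-dimensional estimates. Write $\langle\theta\rangle$ for the distance from $\theta$ to $2\pi\mathbb Z$. Summation by parts gives
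$$\Big|\sum_{k=k_0}^{k_1}w_k\cos k\theta\Big|\le\frac{C}{k_0\langle\theta\rangle}.\tag{4}$$
Next, $a_u(k)^2=w_k(1-\cos k\theta)$ with $\theta=2\pi u/m$. The cosines with $k\langle\theta\rangle\le1$ are positive, and (4) bounds the contribution of the others. Hence
$$\sum_{k=k_0}^{k_1}w_k\le\ln\frac{k_1}{k_0}+C,\qquad \sum_{k=k_0}^{k_1}a_u(k)^2\le\ln\frac{k_1}{k_0}+C.\tag{5}$$

## 3. THE BANDED METHOD: $\mathbf{B_h}$

### 3.1 The Method

Fix an integer $h\ge1$. Let $\Delta=d/h$ and $\epsilon_0=\epsilon/(1+2\Delta)$. *Band* $j\in[h]$ consists of the frequencies with $(j-1)\Delta\le\ln(k_1\cdots k_d)/L<j\Delta$. The last band also includes its upper endpoint. Put
$$\bar p_j=\bar p(j\Delta),\qquad \sigma_j^2=\frac{2I^2L^{d+1}}{\epsilon_0^2\,\bar p_j^{1/3}},\qquad \alpha_j=n^{-(h-j+2)\Delta},$$
and let $\alpha_{h+1}=1-\sum_{j\le h}\alpha_j$, which is positive for large $n$. The method has three steps, with all random choices independent.

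1. For each bin $u$, draw a cutoff $J_u\in[h+1]$ with $\Pr[J_u=j]=\alpha_j$.
2. For each band $j$, form $T_j\in\mathbb R^N$. Set $T_{j,u}=0$ if $j<J_u$, and otherwise draw $T_{j,u}$ from the Laplace distribution of scale $L/\epsilon_0$.
3. For $k$ in band $j$, let $Y_k=(A(x+T_j))_k+\sigma_jG_k$ with $G_k$ standard normal. Publish $A^{-1}Y$.

Fast sine transforms implement this in $O(hN\log N)$ arithmetic operations.

Let $P_j=\Pr[(j-1)\Delta\le S\le j\Delta]$, and let $a_u^{(j)}$ be the restriction of $a_u$ to band $j$. Then
$$\sum_{k\in\text{band }j}w_k\le(P_j+o(1))L^d,\qquad\|a_u^{(j)}\|^2\le(P_j+o(1))L^d.\tag{6}$$
To see this, cover the slab $\{y\in[0,1]^d:(j-1)\Delta\le|y|\le j\Delta\}$ by grid cubes of side $\eta$. By (5), the frequencies with $(\ln k_i/L)_i$ in one cube contribute at most $(\eta L+C)^d$ to either sum. Let $n\to\infty$ and then $\eta\to0$.

Since $\bar p$ is nondecreasing and at most 1, (2) also gives
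$$\sum_jP_j\bar p_j^{-1/3}\le I,\qquad\Delta\sum_j\bar p_j^{2/3}\le I+\Delta.\tag{7}$$

### 3.2 Accuracy

**Proposition 4.** $\mathsf V_{\mathsf{Avg}}[\mathbf{B_h}]\le c_n\,(2I^3+o(1))L^{2d+1}/\epsilon_0^2$.

*Proof.* By (6) and (7), the Gaussian noise contributes at most $(2I^3+o(1))L^{2d+1}/\epsilon_0^2$ to the $w$-weighted error. For $k$ in band $j$ we have $w_k\le Cn^{-(j-1)\Delta}$, so (3) gives
$$\mathbb E(AT_j)_k^2=m^dw_k\Pr[J_u\le j]\cdot2L^2/\epsilon_0^2=O(n^{-\Delta}L^2/\epsilon_0^2).$$
As $\sum_kw_k=O(L^d)$, this contribution is negligible. Apply Fact 3. □

### 3.3 Privacy

**Proposition 5.** *For all $n$ above a threshold depending only on $d$ and $h$, the method $\mathbf{B_h}$ satisfies $\epsilon$-DP.*

*Proof.* Compare the datasets obtained by adding $\theta\in\{0,1\}$ to bin $u$ of $x$. Condition on the perturbations of all other bins. Up to a fixed translation, band $j$ of $Y$ is $(\theta+T_{j,u})a_u^{(j)}+\sigma_jG$. By (6), we can choose numbers $\mu_j\ge\|a_u^{(j)}\|/\sigma_j$ with
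$$\mu_j^2=(1+o(1))\frac{\epsilon_0^2P_j\bar p_j^{1/3}}{2I^2L}.$$
Band $j$ can be simulated from the scalar $y_j=\mu_j(\theta+T_{j,u})+g_j$, where $g_j$ is standard normal. One takes $y_ja_u^{(j)}/\mu_j$ and adds Gaussian noise with covariance $\sigma_j^2\,\mathrm{Id}-a_u^{(j)}a_u^{(j)\top}/\mu_j^2$.

Let $f$ be the density of $y\in\mathbb R^h$ when $\theta=0$. Changing $\theta$ translates $y$ by $\mu=(\mu_j)$, so it suffices to prove that $|\langle\mu,\nabla\ln f\rangle|\le\epsilon$ everywhere.

Let $\gamma$ be the standard normal density. Let $q_j$ be its convolution with the Laplace density of scale $\zeta_j=\mu_jL/\epsilon_0=\Theta(\sqrt L)$. Then
$$f=\sum_{i=1}^{h+1}f_i,\qquad f_i(y)=\alpha_i\prod_{j<i}\gamma(y_j)\prod_{j\ge i}q_j(y_j).$$
Since $|q_j'|\le q_j/\zeta_j$,
$$|\langle\mu,\nabla\ln f\rangle|\le\frac{h\epsilon_0}L+\sum_i\frac{f_i}f\sum_{j<i}\mu_j|y_j|.\tag{8}$$

Jensen's inequality gives $q_j(z)\ge(2\zeta_j)^{-1}e^{-(|z|+1)/\zeta_j}$. Therefore
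$$\ln\frac{q_j(z)}{\gamma(z)}\ge\Big(1-\frac1L\Big)\frac{z^2}2-O(\ln L).$$
For $c<i$ we have $f/f_i\ge f_c/f_i\ge\alpha_c\prod_{c\le j<i}q_j(y_j)/\gamma(y_j)$. It follows that
$$\Big(1-\frac1L\Big)\sum_{c\le j<i}\frac{y_j^2}2\le(h-c+2)\Delta L+\ln\frac f{f_i}+O(\ln L).\tag{9}$$

Put $\lambda_0=0$ and $\lambda_j=\epsilon_0\bar p_j^{2/3}/(2IL)$. This sequence is nondecreasing. From $\mu_j|y_j|\le\mu_j^2/(2\lambda_j)+\lambda_jy_j^2/2$ we get
$$\sum_{j<i}\mu_j|y_j|\le\sum_{j\le h}\frac{\mu_j^2}{2\lambda_j}+\sum_{c<i}(\lambda_c-\lambda_{c-1})\sum_{c\le j<i}\frac{y_j^2}2 .$$
By (7), the first sum is at most $(1+o(1))\epsilon_0/2$. Apply (9) to the second. Its main term is at most $1+o(1)$ times
$$\Delta L\sum_{c\le h}(\lambda_c-\lambda_{c-1})(h-c+2)=\Delta L\Big(\lambda_h+\sum_{j\le h}\lambda_j\Big)\le\frac{\epsilon_0}{2I}(I+2\Delta).$$
Its other terms are $O(\epsilon_0/L)\cdot(\ln(f/f_i)+\ln L)$. They contribute $o(\epsilon_0)$ to (8), because $\sum_i(f_i/f)\ln(f/f_i)\le\ln(h+1)$.

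Thus (8) is at most $(1+\Delta+o(1))\epsilon_0$, which is less than $\epsilon$ for large $n$. □

Letting $n\to\infty$ and then $h\to\infty$ proves the upper bound in Theorem 2.

## 4. THE LOWER BOUND

We first outline the argument. After a small amount of smoothing, privacy bounds the derivative $\varphi_u$ of the negative log-density of the noise in direction $a_u$ by about $\epsilon$. So $\mathbb E[W\varphi_u]$ is at most about $\epsilon$ for every nonnegative $W$ of mean one. We build $W$ as a product over frequencies, from fine to coarse. Then $\mathbb E[W\varphi_u]$ has a main term that is large when the noise is small, and a remainder caused by dependence among the noise coordinates. We show that the remainder is negligible on average over $u$.

Fix $\delta\in(0,1/4)$ and an $\epsilon$-DP mechanism $\mathcal M$ with $V:=\mathsf V_{\mathsf{Avg}}[\mathcal M]/c_n<\infty$. Let
$$r_0=\delta L^{d+1}/\epsilon^2 .$$
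We assume that $n$ is large.

### 4.1 Reduction to Smooth Additive Noise

**Proposition 6.** *There is a random vector $Z\in\mathbb R^N$ with $\sum_kw_k\mathbb EZ_k^2\le V$ and the following property. Let $r\ge r_0$, let $G$ be an independent standard normal vector, and let $P$ be the density of $Y=Z+\sqrt r\,G$. Then for every bin $u$, the variable $\varphi_u=-\langle a_u,\nabla\ln P(Y)\rangle$ satisfies $|\varphi_u|\le(1+o(1))\epsilon$.*

*Proof.* Let $X$ be uniform on $\{0,\dots,T-1\}^N$, and let $Z_T=A(\mathcal M(X)-X)$. Apply privacy to $X$ and the dataset obtained by adding or removing a point in bin $u$. That dataset leaves the cube with probability $1/T$. So for every continuous $\psi:\mathbb R^N\to[0,1]$,
$$\mathbb E\psi(Z_T)\le e^\epsilon\,\mathbb E\psi(Z_T\pm a_u)+1/T.$$
By Fact 3, $\sum_kw_k\mathbb E(Z_T)_k^2\le V$. Hence a subsequence converges in distribution as $T\to\infty$. Its limit $Z$ obeys the same moment bound, and obeys the displayed inequality without the term $1/T$.

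Taking $\psi$ to be a Gaussian kernel gives $|\ln P(y\pm a_u)-\ln P(y)|\le\epsilon$ for every $y$. The function
$$\theta\mapsto\ln P(y+\theta a_u)+\theta^2\|a_u\|^2/(2r)$$
is the logarithm of a mixture of exponentials, so it is convex. Its derivative at 0 lies between its increments over $[-1,0]$ and $[0,1]$. Using (5), we obtain $|\varphi_u|\le\epsilon+\|a_u\|^2/(2r)\le\epsilon(1+O(\epsilon/L))$. □

### 4.2 Shapes and Levels

The *shape* of a frequency $k$ is $s=(\lfloor\ln k_i\rfloor)_i$, and its *level* is $|s|$. A shape and its frequencies are *active* if $\sqrt L\le s_i\le L-\sqrt L$ for every $i$. In the rest of Section 4, sums over shapes and frequencies include only active ones. There are $O(L)$ levels. Level $\ell$ has $O(L^{d-1})$ shapes and $O(L^{d-1}e^\ell)$ frequencies. The weights $w_k$ of each shape sum to $1+o(1)$.

Define
$$K_s(u,v)=\sum_{k\text{ of shape }s}a_u(k)a_v(k),\qquad t(u,v)=\Big(\Big\lfloor\ln\frac m{1+|u_i-v_i|}\Big\rfloor\Big)_{i\le d}.$$
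For given $u$ and $t$, at most $2^dm^de^{-|t|}$ bins $v$ have $t(u,v)=t$. Call $u$ *interior* if $n/L\le u_i\le m-n/L$ for every $i$. Inequalities between vectors are coordinatewise.

**Fact 7.** *If $u$ is interior, then $K_s(u,u)=1+o(1)$. For any bins $u,v$ and level $\ell$, with $t=t(u,v)$ and $q=|t|-\ell$,*
$$\sum_{s\not\le t}|K_s(u,v)|\le CL^{d-1},\qquad\sum_{|s|\ge\ell}|K_s(u,v)|\le C(1+|q|)^de^{-q_-}.\tag{10}$$

*Proof.* In one dimension,
$$a_u(k)a_v(k)=w_k\Big(\cos\frac{\pi k(u-v)}m-\cos\frac{\pi k(u+v)}m\Big).$$
If $u=v$ is interior, (4) shows that the second cosine contributes $O(Le^{-\sqrt L})$ over an active shape. This proves the first claim.

In general, both $\pi(u-v)/m$ and $\pi(u+v)/m$ are at distance at least $\pi|u-v|/m$ from $2\pi\mathbb Z$. Using (4) or the trivial bound in each coordinate gives
$$|K_s(u,v)|\le Ce^{-j},\qquad j=\sum_i(s_i-t_i)_+ .$$
The first bound in (10) follows by summing a geometric series in a coordinate with $s_i>t_i$.

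If $|s|\ge\ell$, then $j\ge q_-$, and each $s_i-t_i$ lies in $[-j-|q|,j]$. So the second sum is at most $C\sum_{j\ge q_-}(2j+|q|+1)^de^{-j}$, which gives the second bound. □

For $k$ of shape $s$, define
$$\beta_k^2=\beta_s^2=\frac{(2-4\delta)\,L^{1-d}}{\bar p(|s|/L+\delta)},\qquad b_u(k)=\beta_ka_u(k),$$
with $\beta_k>0$. Then $\beta_k^2=O(L^{1-d})$, $|b_u(k)|=O(e^{-\sqrt L/2})$ and $\|b_u\|^2=O(L)$. The next fact is the reason for the choice of $\bar p$.

**Fact 8.** *For every $t\in\mathbb Z_{\ge0}^d$ and $\ell\ge0$,*
$$\sum_{s\le t,\ |s|\ge\ell}\beta_s^2\le(2-4\delta)(|t|-\ell+d)_+ .$$

*Proof.* We first show that for $z\in[0,1]^d$ and $0\le\tau\le|z|$,
$$\int_{0\le y\le z,\ |y|\ge\tau}\frac{dy}{\bar p(|y|)}\le|z|-\tau.\tag{11}$$
Suppose $\tau\ge\tau_0$. Translation by $(1,\dots,1)-z$ maps the region into $\{y\in[0,1]^d:|y|\ge\tau+d-|z|\}$. By (1), its volume is at most $p(\tau_0)(|z|-\tau)$, which proves (11).

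Suppose $\tau<\tau_0$, and let $\tau'=\min\{\tau_0,|z|\}$. Enlarging the box to the unit cube shows that the part with $|y|\le\tau'$ contributes at most $\int_\tau^{\tau'}p/\bar p=\tau'-\tau$. The rest is empty or, by the first case, contributes at most $|z|-\tau'$. This proves (11).

On the cube $(s+[0,1]^d)/L$ we have $\bar p(|y|)\le\bar p(|s|/L+\delta)$. The cubes of the shapes in the sum lie in the region of (11), with $z_i=\min\{1,(t_i+1)/L\}$ and $\tau=\ell/L$. Each has volume $L^{-d}$, and the claim follows. □

### 4.3 Normalizing the Noise

Take $r\in[r_0,2r_0]$, and take $Y$ as in Proposition 6. Order the active frequencies by decreasing level, breaking ties arbitrarily. Write $k'\prec k$ if $k'$ comes before $k$.

Let $\sigma_k^2=\mathbb EZ_k^2+2r_0$. This does not depend on $r$, and $\mathbb EY_k^2\le\sigma_k^2$. Let $X_k$ be $Y_k/\sigma_k$ clipped to $[-1/\delta,1/\delta]$. Let $\omega_k$ be uniform random signs, independent of each other and of $Y$. Define
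$$f_k=\mathbb E[X_k\mid Y_{\prec k}],\qquad g_k=\mathbb E[X_k^2\mid Y_{\prec k}],\qquad D_k=g_k-f_k^2+\delta,$$
$$\xi_k=\frac{X_k-f_k+\sqrt\delta\,\omega_k}{\sqrt{D_k}}.$$
Let $\mathcal F_k$ be generated by $Y_{k'}$ and $\omega_{k'}$ for $k'\prec k$. By construction,
$$\mathbb E[\xi_k\mid\mathcal F_k]=0,\qquad\mathbb E[\xi_k^2\mid\mathcal F_k]=1,\qquad|\xi_k|\le C.\tag{12}$$
Derivatives below are with respect to $Y$. Because of the Gaussian smoothing, $f_k$ and $g_k$ are smooth and $\xi_k$ is locally Lipschitz.

**Proposition 9.** *For every active $k$:*

*(a) $\mathbb E\,\partial_k\xi_k\ge(1-\delta)/\sigma_k$.*

*(b) $\mathbb E\|\nabla\xi_k\|^2$ is finite for each $r$, and its average over $r\in[r_0,2r_0]$ is at most $C/r_0$.*

*(c) For every bin $u$ and every bounded $\mathcal F_k$-measurable $c$, we have $\mathbb E[c\,\xi_k\varphi_u]=\mathbb E[c\,\langle a_u,\nabla\xi_k\rangle]$.*

*Proof.* (a) Let $E$ be the event $|Y_k|<\sigma_k/\delta$. Then $\partial_k\xi_k=\mathbf 1_E/(\sigma_k\sqrt{D_k})$, $\Pr[E]\ge1-\delta^2$ and $\mathbb ED_k\le1+\delta$. By Hölder's inequality,
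$$\mathbb E[\mathbf 1_ED_k^{-1/2}]\ge\Pr[E]^{3/2}(\mathbb ED_k)^{-1/2}\ge1-\delta.$$

(b) We have $\|\nabla\xi_k\|\le C(1/\sigma_k+\|\nabla f_k\|+\|\nabla g_k\|)$ and $\sigma_k^2\ge2r_0$. So it suffices to treat $f=\mathbb E[\psi(Y_k)\mid Y_{\prec k}]$, where $\psi$ does not depend on $r$ and $|\psi|\le H:=\delta^{-2}$.

Let $\gamma_r$ denote the centered Gaussian density with variance $r$ in each coordinate. Then $f=Q_1/Q_0$, where
$$Q_0(y)=\mathbb E\,\gamma_r(y-Z_{\prec k}),\qquad Q_1(y)=\mathbb E\big[(\gamma_r*\psi)(Z_k)\,\gamma_r(y-Z_{\prec k})\big].$$
With $\nabla^2$ denoting the Laplacian, the heat equation gives
$$\partial_rQ_0=\tfrac12\nabla^2Q_0,\qquad\partial_rQ_1=\tfrac12\nabla^2Q_1+Q_2 .$$
Here $|Q_2|\le HQ_0/r$, since $\int|\partial_r\gamma_r|\le1/r$ in one dimension.

For $i=0,1$, the functions $|\nabla^2Q_i|$ and $\|\nabla Q_i\|^2/Q_0$ are integrable, locally uniformly in $r$. For the latter, Cauchy–Schwarz bounds the integral by $H^2\int\|\nabla\gamma_r\|^2/\gamma_r$. In particular $\mathbb E\|\nabla f\|^2<\infty$, and we may integrate by parts:
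$$\frac d{dr}\int\frac{Q_1^2}{Q_0}=\int(2f\,\partial_rQ_1-f^2\,\partial_rQ_0)=-\int\|\nabla f\|^2Q_0+2\int fQ_2 .$$
The integral on the left is $\mathbb Ef^2\in[0,H^2]$. Integrating over $r$ gives $\int_{r_0}^{2r_0}\mathbb E\|\nabla f\|^2dr\le H^2+2H^2\ln2$.

(c) First suppose that, for each value of the signs, $c$ is a smooth compactly supported function of $Y_{\prec k}$. Integration by parts gives
$$\mathbb E[c\,\xi_k\varphi_u]=\mathbb E[c\,\langle a_u,\nabla\xi_k\rangle]+\mathbb E[\xi_k\langle a_u,\nabla c\rangle].$$
The last term vanishes by (12), because $\nabla c$ is $\mathcal F_k$-measurable. Both $\xi_k\varphi_u$ and $\nabla\xi_k$ are integrable, so the identity extends to bounded measurable $c$ by approximation. □

We will also use the following consequence of (12). Let $\alpha,\alpha',\alpha''$ be deterministic vectors with entries $O(e^{-\sqrt L/2})$ and squared norms $O(L)$. Then
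$$\mathbb E\prod_k(1+\alpha_k\xi_k)(1+\alpha'_k\xi_k)e^{\alpha''_k\xi_k}=\exp\Big(\langle\alpha,\alpha'\rangle+\langle\alpha+\alpha',\alpha''\rangle+\tfrac12\|\alpha''\|^2+o(1)\Big).\tag{13}$$
Indeed, each factor is positive. By Taylor expansion and (12), the logarithm of its conditional expectation given $\mathcal F_k$ is
$$\alpha_k\alpha'_k+(\alpha_k+\alpha'_k)\alpha''_k+\tfrac12(\alpha''_k)^2,$$
up to an error of at most $C(|\alpha_k|+|\alpha'_k|+|\alpha''_k|)^3$. These deterministic error bounds sum to $O(Le^{-\sqrt L/2})$. Removing the factors in reverse order proves (13).

### 4.4 Reweighting the Noise

For each bin $u$, the partial products $\nu_{u,k}=\prod_{k'\prec k}(1+b_u(k')\xi_{k'})$ form a positive martingale of mean one. Its second moments are too large for our purpose, so we stop it on atypical outcomes.

For integer $t\in[0,\ln m]^d$ and integer $\ell\in[0,dL]$, let $U(t,\ell)$ be the set of frequencies whose shape satisfies $s\le t$ and $|s|\ge\ell$. Say that $u$ *passes test* $(t,\ell)$ if
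$$\sum_{k\in U(t,\ell)}b_u(k)\xi_k\le\sum_{k\in U(t,\ell)}b_u(k)^2+L^{2/3}.$$
There are $O(L^{d+1})$ tests. Let $\chi_{u,\ell}$ indicate that $u$ is interior and passes all tests $(t,\ell')$ with $\ell'>\ell$. For $k$ of level $\ell$, put
$$\rho_{u,k}=\chi_{u,\ell}\,\nu_{u,k}.$$
This variable is bounded and $\mathcal F_k$-measurable. Define a random vector $R_k$ by
$$R_k(k')=m^{-d}\sum_u(\rho_{u,k}-1)\,a_u(k)a_u(k')$$
for active $k'$ of level at least $\ell$, and by $R_k(k')=0$ otherwise. It measures how much the weights $\rho_{u,k}$ disturb the orthogonality relation (3).

**Proposition 10.** *Uniformly in $\ell$ and $r$,*
$$\sum_{k\text{ of level }\ell}\mathbb E\|R_k\|^2=o(L^{d-1}e^{-\ell}).$$

*Proof.* Fix $\ell$, and restrict all vectors $b_u$ to levels at least $\ell$. Let
$$\nu_u=\prod_k(1+b_u(k)\xi_k),\qquad\rho_u=\chi_{u,\ell}\,\nu_u,\qquad\Gamma(u,v)=\mathbb E(\rho_u-1)(\rho_v-1).$$
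For $k$ of level $\ell$ we have $\rho_{u,k}=\mathbb E[\rho_u\mid\mathcal F_k]$. By Jensen's inequality, replacing $\rho_{u,k}$ with $\rho_u$ can only increase $\mathbb E\|R_k\|^2$. Expanding the squares then gives
$$\sum_{k\text{ of level }\ell}\mathbb E\|R_k\|^2\le m^{-2d}\sum_{u,v}|\Gamma(u,v)|\Big(\sum_{|s|\ge\ell}|K_s(u,v)|\Big)^2.\tag{14}$$

For a pair $u,v$, write $t=t(u,v)$ and $q=|t|-\ell$. Let $U$ be any union of shapes of level at least $\ell$, and let a subscript $U$ denote restriction to $U$. By (10),
$$|\langle b_u,b_v\rangle_U|\le CL^{1-d}(1+q_+)^d.\tag{15}$$

*Step 1: for all pairs, $|\Gamma(u,v)|\le Ce^{(1-\delta)q_+}$.* Since $0\le\mathbb E\rho_u\le1$, it suffices to bound $\mathbb E\rho_u\rho_v$. We may assume that both bins are interior.

Because $d\ge2$, there is a constant $\eta>0$ such that the right side of (15) is at most $(1+q_+)/2$ whenever $q\le\eta L$. In that case, (13) gives $\mathbb E\rho_u\rho_v\le\mathbb E\nu_u\nu_v\le Ce^{q_+/2}$.

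Now suppose that $q>\eta L$. Put $U=U(t,\ell+1)$ and $H=\|b_u\|_U^2$. Facts 7 and 8 give $H\le(2-3\delta)q$ for large $n$. Every shape of level at least $\ell$ outside $U$ has level exactly $\ell$ or satisfies $s\not\le t$. As each $|K_s|\le C$, the first bound in (10) gives $\langle b_u,b_v\rangle-\langle b_u,b_v\rangle_U=O(1)$.

If $\rho_u\ne0$, then $u$ passes test $(t,\ell+1)$. Apply (13) with $\alpha''$ equal to $-b_u$ on $U$ and zero elsewhere:
$$\begin{aligned}\mathbb E\rho_u\rho_v&\le\mathbb E\Big[\nu_u\nu_v\exp\Big(H+L^{2/3}-\sum_{k\in U}b_u(k)\xi_k\Big)\Big]\\&=\exp\big(H/2+L^{2/3}+O(1)\big)\le Ce^{(1-\delta)q}.\end{aligned}$$

*Step 2: for fixed $q_0$, $\Gamma(u,v)=o(1)$ uniformly over interior pairs with $|q|\le q_0$.* Since $d\ge2$, the right side of (15) is now $o(1)$. So $\mathbb E\nu_u\nu_v=1+o(1)$.

Consider a test with $\ell'>\ell$ and frequency set $U$. Put $H=\|b_u\|_U^2=O(L)$ and $\theta=L^{-1/2}$. By (13) and (15),
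$$\begin{aligned}\mathbb E[\nu_u\nu_v\mathbf 1_{u\text{ fails}}]&\le\mathbb E\Big[\nu_u\nu_v\exp\Big(\theta\sum_{k\in U}b_u(k)\xi_k-\theta H-\theta L^{2/3}\Big)\Big]\\&=\exp\big(\theta^2H/2-L^{1/6}+o(1)\big)\le Ce^{-L^{1/6}}.\end{aligned}$$
The same bound holds with $\nu_v$ omitted, and with $u$ and $v$ exchanged. A union bound over the tests shows that $\mathbb E\rho_u\rho_v$, $\mathbb E\rho_u$ and $\mathbb E\rho_v$ all equal $1+o(1)$.

*Step 3: summing over pairs.* At most $Cm^{2d}L^{d-1}e^{-\ell-q}$ pairs have a given value of $q$. By (10) and Step 1, they contribute to (14) at most
$$CL^{d-1}e^{-\ell}\,(1+|q|)^{2d}e^{-q-2q_-+(1-\delta)q_+}\le CL^{d-1}e^{-\ell}\,(1+|q|)^{2d}e^{-\delta|q|}.$$
This is summable in $q$. Thus the pairs with $|q|>q_0$ contribute an arbitrarily small multiple of $L^{d-1}e^{-\ell}$ when $q_0$ is large.

For $|q|\le q_0$, the interior pairs contribute $o(L^{d-1}e^{-\ell})$ by Step 2. So do the remaining pairs, because the bound on their number gains a factor $O(1/L)$. Let $n\to\infty$ and then $q_0\to\infty$. □

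### 4.5 Proof of the Lower Bound in Theorem 2

The indicators $\chi_{u,\ell}$ can only decrease along our order. Hence
$$W_u=1+\sum_k\rho_{u,k}\,b_u(k)\,\xi_k$$
is the martingale of bin $u$, evaluated at a stopping time. So $W_u\ge0$ and $\mathbb EW_u=1$. Also $\mathbb E\varphi_u=0$. Propositions 6 and 9(c) give
$$(1+o(1))\epsilon\ge\mathbb E[W_u\varphi_u]=\sum_k\beta_k\,\mathbb E\big[\rho_{u,k}\,a_u(k)\langle a_u,\nabla\xi_k\rangle\big].$$
Sum over $u$ and divide by $m^d$. The vector $\nabla\xi_k$ is supported on $k$ and its predecessors, so (3) gives
$$(1+o(1))\epsilon\ge\sum_k\beta_kw_k\,\mathbb E\,\partial_k\xi_k+\sum_k\beta_k\,\mathbb E\langle R_k,\nabla\xi_k\rangle .$$

Average this inequality over $r\in[r_0,2r_0]$. By Cauchy–Schwarz and Propositions 9(b) and 10, the contribution of level $\ell$ to the last sum is, in absolute value, at most
$$CL^{(1-d)/2}\cdot\big(o(L^{d-1}e^{-\ell})\big)^{1/2}\cdot\big(L^{d-1}e^\ell/r_0\big)^{1/2}=o(\epsilon/L).$$
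There are $O(L)$ levels, so the whole remainder is $o(\epsilon)$. Proposition 9(a) now yields
$$(1-\delta)\sum_k\frac{\beta_kw_k}{\sigma_k}\le(1+o(1))\epsilon.\tag{16}$$

By Hölder's inequality,
$$\Big(\sum_kw_k\beta_k^{2/3}\Big)^3\le\Big(\sum_k\frac{\beta_kw_k}{\sigma_k}\Big)^2\sum_kw_k\sigma_k^2.\tag{17}$$
The sum on the left is a Riemann sum over shapes. Its cube is $(1+o(1))(2-4\delta)I_\delta^3L^{2d+1}$, where
$$I_\delta=\int_0^dp(\tau)\,\bar p(\tau+\delta)^{-1/3}d\tau.$$
On the right, $\sum_kw_k\sigma_k^2\le V+(2\delta+o(1))L^{2d+1}/\epsilon^2$. Combining (16) and (17),
$$V\ge\big((1-\delta)^2(2-4\delta)I_\delta^3-2\delta-o(1)\big)\frac{L^{2d+1}}{\epsilon^2}.$$
The $o(1)$ term does not depend on $\mathcal M$. As $\delta\to0$, monotone convergence and (2) give $I_\delta\to I$. Since $\mathsf V_{\mathsf{Avg}}[\mathcal M]=c_nV$, this completes the proof. □

## 5. THE EFFECT OF DIMENSIONALITY

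For $d=2$, the equation of Fact 1 reads $1-\tau^2/2=(2-\tau)\tau$. Hence $\tau_0=2-\sqrt2$ and $\kappa_2=\tau_0^2(2-2\tau_0/5)^3$. For $d=3$, $\tau_0$ is the root of $2\tau^3-9\tau^2+6$ in $(0,1)$, and $\kappa_3=\frac14\tau_0^4(3-4\tau_0/7)^3$.

| $d$ | $\tau_0$ | $\kappa_d$ | Leading term of $\mathsf{OPT}_d(n)/\mathsf V_{\mathsf u}$ |
|---|---|---|---|
| 2 | 0.586 | 1.89 | $0.0776\ln^5n$ |
| 3 | 0.915 | 2.66 | $0.0221\ln^7n$ |
| 4 | 1.268 | 3.38 | $0.0057\ln^9n$ |

**Table 1: The optimal error in low dimensions, with rounded constants.**

**Proposition 11.** *For $d\ge2$ we have $d/2<\kappa_d<d$. Moreover, $\kappa_d/d\to1/2$ as $d\to\infty$.*

*Proof.* Let $X=1/\bar p(S)$. Then $I=\mathbb EX^{1/3}$ and $\mathbb EX=\tau_0+(d-\tau_0)=d$. As $X$ is not constant, Jensen's inequality gives $\kappa_d<d$. Also
$$X\ge\frac1{p(\tau_0)}=\frac{d-\tau_0}{\Pr[S\ge\tau_0]}>\frac d2 .$$
Apply (1) at $\tau=d/2-d^{2/3}$. Chebyshev's inequality gives $1/p(\tau_0)\le(1/2+o(1))d$. Hence $\Pr[S\ge\tau_0]\ge p(\tau_0)d/2\to1$. By Hölder's inequality,
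$$I\le p(\tau_0)^{-1/3}+d^{1/3}\Pr[S<\tau_0]^{2/3}=(1+o(1))(d/2)^{1/3}.\qquad\square$$

Qardaji, Yang and Li found that equal budgets suffice for a well-chosen one-dimensional hierarchy. The method $\mathbf{B_h}$ treats its bands equally only above the threshold $\tau_0$. Below it, the Gaussian variance is proportional to $p(\tau)^{-1/3}$, so coarser bands receive more noise. The two regimes match the two cases in the proof of (11).

The assumption $d\ge2$ is essential to our proof of Proposition 10. Each level contains up to order $L^{d-1}$ shapes, so each shape needs only a small reweighting. In one dimension, the right side of (15) does not tend to zero, and we make no claim about the optimal constant.

## 6. RELATED WORK

Hay et al. [12] introduced hierarchical histograms with constrained inference. Cormode et al. [6] studied unequal budgets for spatial hierarchies, and Xiao et al. [18] gave the wavelet method. We take the error measure, and the questions about constants, allocation and dimension, from [17].

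For one-dimensional prefix sums under pure privacy, Andersson et al. [1] and Arkhipov and Kalinin [2] improved the upper-bound constant. Bairaktari, Dahl and Larsen [3] and Harrison and Leeman [11] determined the optimal order of the maximum error, and [11] also did so for the MSE. These are the closest lower bounds to ours. Conditioning on finer-scale noise appears in [3], and clipped martingale scores appear in [11]. Their pure-privacy arguments use group privacy and lose constant factors. The geometric methods of [5, 10] apply to general linear queries, with guarantees up to polylogarithmic factors. The reduction to additive noise in Proposition 6 is a version of one in [5].

Adding Gaussian noise in a weighted eigenbasis is standard; see [15] and, for Fourier bases, [14]. The factorization norms of prefix sums and boxes are studied in [13, 16]. These norms account for the factor $\ln^{2d}n$ in Theorem 2.

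The closest upper-bound technique is due to Zou [19], who obtains pure privacy by adding Laplace noise to each input bin with small probability. That argument rests on a lower bound for the curvature of log-probabilities, a property we also use in Proposition 6. Zou's main application is to general statistical queries. Applied to Gaussian noise in the coordinates of Section 2.3, with perturbation probability $1/N$, the lemma gives our upper bound with $d$ in place of $\kappa_d$. Section 3 adds the nested cutoffs, the unequal variances and their joint analysis.

Three ideas come from probability. The reweighting and the truncated second moment in Section 4.4 follow the theory of multiplicative chaos, particularly Berestycki's treatment [4]. Proposition 9(b) is a variant of the estimate behind Eldan's stochastic localization [9]. The nested constraints (9) resemble those of Derrida's generalized random energy model [7].

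## 7. CONCLUSION

For every fixed $d\ge2$ and $\epsilon=o(\ln n)$, we determined the optimal worst-case MSE of an $\epsilon$-differentially private histogram over all range queries, up to a factor $1+o(1)$ as $n\to\infty$. A hierarchy of frequency bands approaches this optimum, and no choice of branching factor, budget allocation, inference procedure or noise distribution can improve its leading term. Our results do not settle the one-dimensional constant, or the histogram size at which the banded method overtakes the flat method.
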